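# Exponential Curvature of Central Paths and Cauchy Trajectories for Every Fixed Legendre Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Central paths, generalized proximal-point sequences and Cauchy trajectories in linear and semidefinite programming are generated by a convex kernel on the cone. It is shown that no choice of kernel makes all these curves simple. For every differentiable, strictly convex and boundary coercive kernel on matrices of order $n$, fixed before the constraints, there is a diagonal problem whose central path has total curvature $\Omega(2^{n/2}/n^4)$. A polygon tracking this path within a fixed multiplicative factor needs as many segments. No self-concordance, separability, symmetry or growth rate is assumed. The problem belongs to an explicit finite family, of bit size $2^{n/2}n^{O(1)}$, that is independent of the kernel. Both lower bounds also hold, without control of the bit size, for trajectories issuing from any prescribed point.

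**Keywords** Central path · Total curvature · Generalized proximal-point methods · Cauchy trajectory · Semidefinite programming

## 1 Introduction

The logarithmic barrier is only one of many functions that generate a central path. Iusem et al. [1] studied the paths of general barriers and related them to generalized proximal-point methods and to Cauchy trajectories of Hessian metrics. Da Cruz Neto et al. [2] proved the equivalence of the three concepts in semidefinite programming. Their class of kernels includes $\operatorname{tr}(X\log X)$, $-\log\det X$, $(\det X)^{-\alpha}$ and $\operatorname{tr}X^{-1}$. López and Ramírez [3] obtained further convergence results. Given this freedom, one would like to know whether some kernel has paths that are much easier to follow than the logarithmic one.

Deza et al. [4] conjectured that the total curvature of the logarithmic path is at most linear in the number of inequalities. Allamigeon et al. [5] showed that it can be exponential, and deduced that log-barrier path-following methods are not strongly polynomial; see [6, 7] for later developments. Allamigeon, Gaubert and Vandame [8] extended the iteration lower bound to self-concordant barriers with controlled complexity parameter. Exponential examples are also known for particular quadratic regularization paths [9, 10], and Bolte and Pauwels [11] constructed a special kernel with a nonconvergent path.

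The proofs in [5, 8] use the fact that every slack at a central point is within a controlled factor of its maximum on the corresponding sublevel set. General kernels lack this property, and there is a reason to hope that some of them do better. Renegar [12] observed that, if the identity is feasible, the straight segment joining it to an optimal solution consists of maximizers of $\lambda_{\min}$ on level sets of the objective. Moreover, $(\operatorname{tr}X^{-p})^{1/p}$ tends to $1/\lambda_{\min}(X)$ as $p\to\infty$.

In this paper, we prove that every differentiable, strictly convex and boundary coercive kernel has central paths of total curvature $\Omega(2^{n/2}/n^4)$. Tracking such a path within a fixed multiplicative factor requires a number of segments that is linear in the bit size, up to a polynomial factor in $n$. We then obtain exponential bounds when the starting point is prescribed, which covers the proximal and Cauchy trajectories of [2]. The kernel may depend arbitrarily on $n$ and on the starting point, but not on the constraints. The barriers in [8] may depend on the constraints, so neither result contains the other.

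We use a variant of the recursive inequalities of [5]. The new ingredient is a property of arbitrary convex functions: at an inverse polynomial fraction of all scalings of the variables, one fixed coordinate outweighs the others. It turns out that control of this one coordinate is enough.

Section 2 contains the assumptions and two measures of complexity. Section 3 proves three lemmas on convex functions, and Sect. 4 constructs the test problems. The main theorems are in Sects. 5 and 6.

### 1.1 Notation and Terminology

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$, with the trace inner product. Norms without a subscript are Euclidean. The all-ones vector is $\mathbf 1$, and the coordinate vectors are $e_i$. From now on, logarithms are in base 2.

A polytope is in *standard form* if it is the intersection of an affine space with the nonnegative orthant. The class of differentiable strictly convex functions on $(0,1)^q$ is denoted by $\mathcal C_q$. Such functions are $C^1$.

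The *total curvature* of a curve is the supremum, over inscribed polygons, of the sum of the angles between consecutive edge vectors.

## 2 Preliminaries

We consider the problem

$$\text{(P)}\qquad \min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\}$$

and a function $\varphi:S^n_{++}\to\mathbb R$, under the following conditions.

(A1) The feasible set of (P) is compact and meets $S^n_{++}$.

(A2) The function $\varphi$ is differentiable and strictly convex. If $X_k\in S^n_{++}$ converges to a singular matrix, then $\langle\nabla\varphi(X_k),\tilde X-X_k\rangle\to-\infty$ for all $\tilde X\in S^n_{++}$.

A function satisfying A2 is called a *(Legendre) kernel*. Kernels on $\mathbb R^n_{++}$ are defined in the same way. By convexity, the boundary condition holds whenever $\varphi$ tends to $+\infty$ at the boundary. Thus A2 includes both classes of functions treated in [2].

The *central path* is

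$$X(t)=\operatorname*{argmin}_{X\succ0}\{t\langle C,X\rangle+\varphi(X):\ \mathcal AX=b\},\qquad t\ge0. \tag{1}$$

**Lemma 2.1** *Under* A1 *and* A2, *the minimizer in* (1) *exists and depends continuously on $tC$. It minimizes $\varphi$ among the strictly feasible points with the same objective value. The value $\langle C,X(t)\rangle$ is nonincreasing and tends to the optimal value.*

*Proof* Fix a strictly feasible $\tilde X$ and a bound on $\|tC\|$. By A1 and A2, outside a compact set of strictly feasible points the function in (1) decreases in the direction of $\tilde X$. This gives existence, and uniqueness then gives continuity. The second assertion is immediate. Monotonicity follows by adding the optimality inequalities for two values of $t$. Finally, $t\langle C,X(t)-Z\rangle\le\varphi(Z)-\varphi(X(0))$ for every strictly feasible $Z$. □

Besides total curvature, we use a measure that is invariant under scaling. A curve $X(t)\in S^n_{++}$ *makes $N$ swings of amplitude $K>1$* if there are nonzero $E,F\in S^n_+$ and times $t_0<\dots<t_N$ at which

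$$\langle E,X(t)\rangle/\langle F,X(t)\rangle$$

is alternately at least $K$ and at most $1/K$.

A continuous curve $Z:[0,1]\to S^n$ *tracks $X$ within the factor $\omega$ up to time $\bar t$* if there is a continuous function $t(s)$ with $t(0)=0$, $t(1)\ge\bar t$ and

$$\omega^{-1}X(t(s))\preceq Z(s)\preceq\omega X(t(s)),\qquad 0\le s\le1.$$

**Lemma 2.2** *Suppose that $X$ makes $N$ swings of amplitude $K>\omega^2$, and that $Z$ tracks $X$ within the factor $\omega$ up to time $t_N$. If $Z$ is piecewise polynomial of degree at most $p$, then it has at least $N/p$ pieces.*

*Proof* The function $\langle E-F,Z(s)\rangle$ has alternating signs at the first parameters where $t(s)=t_0,\dots,t_N$. Consider the first zero following each of the first $N$ of these parameters. These zeros are distinct, and each belongs to a piece on which the function is a nonzero polynomial. Such a piece contains at most $p$ zeros. □

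## 3 Convex Functions on the Unit Cube

This section contains all that we need to know about an arbitrary kernel. The constants are independent of the function.

Fix integers $q,d\ge2$, and set

$$\sigma=2d+2,\qquad r=2q\sigma,\qquad \kappa=2^{-q\sigma},\qquad \theta=\frac1{5qr}. \tag{2}$$

Note that $\theta\ge2^{-r}$. Let $\psi\in\mathcal C_q$. We pass to homogeneous logarithmic coordinates $p=(p_0,\dots,p_q)$ by putting

$$x(p)=(2^{p_1-p_0},\dots,2^{p_q-p_0}),\qquad f(p)=\psi(x(p)).$$

The partial derivatives of $f$ sum to zero. Also, $\langle\nabla\psi(x(p)),x(p')-x(p)\rangle$ is a positive multiple of $\sum_{i=0}^q\partial_if(p)2^{p_i'-p_i}$. By strict convexity, if $x(p')\ne x(p)$, then

$$\sum_{i=0}^q\partial_if(p)\,2^{p_i'-p_i}\ge0\quad\Longrightarrow\quad f(p')>f(p). \tag{3}$$

Call an index $i$ *costly at $p$* if $\partial_if(p)\ge\theta\|\nabla f(p)\|_1$. Some index is always costly, because the positive partial derivatives sum to $\|\nabla f\|_1/2$.

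For $a\in\mathbb Z^{q+1}$, let $B(a)=\{p:\|p-a\|_\infty\le r\}$. We call $a$ *admissible* if $x(B(a))\subset(0,1)^q$. In that case, $H(a)$ denotes the nonempty set of indices that are costly somewhere in $B(a)$. The first lemma shows that this set is usually a singleton.

**Lemma 3.1** *For $i\ne j$, each lattice line with direction $e_i-e_j$ contains at most $5r$ admissible points $a$ with $\{i,j\}\subset H(a)$.*

*Proof* Otherwise there are two such points $a$ and $a'=a+t(e_i-e_j)$ with $t\ge5r$. Choose $p\in B(a)$ at which $i$ is costly and $p'\in B(a')$ at which $j$ is costly. The vector $\Delta=p'-p$ satisfies $\Delta_i\ge\Delta_l+r$ for all $l\ne i$. Hence

$$\sum_l\partial_lf(p)2^{\Delta_l}\ge\|\nabla f(p)\|_1\,2^{\Delta_i}(\theta-2^{-r})\ge0,$$

and (3) gives $f(p')>f(p)$. The same argument at $p'$, with the index $j$, gives the opposite inequality. □

Put $x_0=1$ for every $x\in\mathbb R^q$. Given $c\in\mathbb Z^{q+1}$ and distinct indices $h,y\in\{0,\dots,q\}$, define the relative coordinates

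$$\rho_i(x)=2^{c_h-c_i}\,x_i/x_h,\qquad i=0,\dots,q,$$

and the open sets

$$\begin{aligned}
\mathcal U_j(c)&=\{x\in\mathbb R^q_{++}:\ 2^{-j}<\rho_i(x)<2^j\ \text{for all }i\},\\
\mathcal V_j(c)&=\{x\in\mathbb R^q_{++}:\ \kappa2^{-j}<\rho_i(x)<2^j\ \text{for all }i,\ \ \rho_y(x)<\kappa2^j\}.
\end{aligned}$$

Their dependence on $h$ and $y$ is omitted from the notation. The next lemma finds an index $y$ whose decrease cannot be compensated by the other coordinates.

**Lemma 3.2** *There are vectors $o_{hy}\in\mathbb Z^{q+1}$, independent of $\psi$ and with $\|o_{hy}\|_\infty\le r$, having the following property. If $a$ is admissible and $H(a)=\{h\}$, then for some $y\ne h$ and $c=a+o_{hy}$, the sets $\mathcal U_d(c)$ and $\mathcal V_d(c)$ lie in $x(B(a))$, and*

$$\psi(\bar x)<\psi(x')\qquad\text{for all }\bar x\in\mathcal U_d(c),\ x'\in\mathcal V_d(c). \tag{4}$$

*Proof* We first show that, for $p,p'\in B(a)$,

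$$p'_h=p_h\ \text{ and }\ p_i'\ge p_i+1\ \text{ for all }i\ne h\quad\Longrightarrow\quad f(p')<f(p). \tag{5}$$

At each point of $B(a)$, the index $h$ is costly and no other index is. In particular, $\nabla f\ne0$ there. The negative partial derivatives have indices different from $h$ and sum to $-\|\nabla f\|_1/2$. Thus the derivative of $f$ in the direction $p'-p$ is at most $(-1/2+2rq\theta)\|\nabla f\|_1<0$, which proves (5).

Let $\mathbf 1^h=\sum_{i\ne h}e_i$. For $y\ne h$, define

$$\beta_y=\sigma(\mathbf 1^h-qe_y),\qquad o_{hy}=(d+1)\mathbf 1^h+\sum_{i<y,\ i\ne h}\beta_i.$$

The $q$ vectors $\beta_y$ sum to zero. Adding them to $a$ in increasing order of $y$ produces a closed walk, which stays within $q\sigma$ of $a$ in the maximum norm. The function $f$ cannot decrease at every step. Hence, for some $y$,

$$f(z+\beta_y)\ge f(z),\qquad\text{where } z=a+\sum_{i<y,\ i\ne h}\beta_i.$$

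Now $c=z+(d+1)\mathbf 1^h$. For $\bar x\in\mathcal U_d(c)$ and $x'\in\mathcal V_d(c)$, put

$$\bar p=c+\log\rho(\bar x),\qquad p'=c+\log\rho(x').$$

Then $x(\bar p)=\bar x$ and $x(p')=x'$. Both vectors have $h$th coordinate $z_h$ and are within $q\sigma$ of $z$, so they belong to $B(a)$. In all other coordinates, $\bar p\ge z+\mathbf 1$ and $z+\beta_y\ge p'+\mathbf 1$. By (5),

$$f(\bar p)<f(z)\le f(z+\beta_y)<f(p').\qquad\square$$

The last lemma finds a direction to which a convex function is almost indifferent. It will allow us to turn swings into Euclidean curvature.

**Lemma 3.3** *Let $n=q+1\ge4$, let $D\ge4$ be an integer, and put $\delta=4/D$. There is a finite family of affine bijections $\iota:\mathbb R^q\times\mathbb R\to\mathbb R^n$ with the following properties.*

(i) *Each $\iota$ has rational coefficients with $O(\log(nD))$ bits. For some $\eta\in(0,1)$, its linear part has orthogonal columns with norms in $[\eta,\sqrt2\eta]$, and the first $q-1$ coordinates of $\iota(x,\zeta)$ are $\eta x_1,\dots,\eta x_{q-1}$. Its last two coordinates lie in $(0,1)$ on $[0,1]^q\times[-1,1]$.*

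(ii) *For every $\psi\in\mathcal C_n$, some $\iota$ in the family satisfies the following. If $|\zeta|<1$ and the closed ball of radius $\delta$ about $x$ lies in $(0,1)^q$, then this ball contains a point $x''$ with $\psi(\iota(x,\zeta))=\psi(\iota(x'',0))$.*

*Proof* Put $G=17D^2$ and $\eta=1/(2n(G+1))$. Let $z$ range over the grid $\{1,\dots,G\}^2/(G+1)$, and let $e$ range over the set $\mathcal E$ of the $8D$ vectors in $\mathbb Z^2$ with $\|e\|_\infty=D$. Denote by $e^\perp$ the rotation of $e$ through a right angle. The maps

$$\iota(x,\zeta)=\Big(\eta x_1,\dots,\eta x_{q-1},\ z+\frac\eta D(x_qe^\perp+\zeta e)\Big)$$

satisfy (i). Each sends $(0,1)^q\times(-1,1)$ into

$$\mathcal B(z)=(0,\eta)^{n-2}\times\{z':\|z'-z\|<2\eta\}\subset(0,1)^n,$$

a set of diameter at most $2n\eta$.

Regard $e$ as a vector in the last two coordinates. Say that $e$ *ascends at $z$* if $\langle\nabla\psi,e\rangle\ge\|\nabla\psi\|$ at some point of $\mathcal B(z)$. Suppose that $e$ ascends at $z$ and $-e$ ascends at $z+te/(G+1)$, where $t\ge1$. Let $p$ and $p'$ be the corresponding points, which are distinct. Then

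$$\langle\nabla\psi(p),p'-p\rangle\ge\|\nabla\psi(p)\|\Big(\frac t{G+1}-2n\eta\Big)\ge0,$$

so $\psi(p')>\psi(p)$. By symmetry the reverse inequality also holds, which is impossible.

Consequently, each progression with difference $e/(G+1)$ contains at most one grid point at which both $e$ and $-e$ ascend. At most $2DG$ such progressions meet the grid. Since $8D\cdot2DG<G^2$, there is a grid point $z$ at which no two opposite vectors ascend. In particular, $\nabla\psi\ne0$ on $\mathcal B(z)$.

Let $\mathcal N$ be the set of vectors that do not ascend at this $z$. Then $\mathcal N\cup(-\mathcal N)=\mathcal E$. As $\mathcal E$ is connected by unit steps, there are $e\in\mathcal N$ and $e'\in-\mathcal N$ with $\|e-e'\|\le1$. It follows that $|\langle\nabla\psi,e\rangle|\le2\|\nabla\psi\|$ throughout $\mathcal B(z)$.

For this $z$ and $e$, the function $\Phi=\psi\circ\iota$ satisfies $|\partial_\zeta\Phi|\le(2/D)\|\nabla\Phi\|$. Therefore $\nabla_x\Phi\neq0$ and $|\partial_\zeta\Phi|\le\delta\|\nabla_x\Phi\|$. By Peano's theorem, the equation

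$$\frac{dx}{d\zeta}=-\frac{\partial_\zeta\Phi}{\|\nabla_x\Phi\|^2}\,\nabla_x\Phi$$

has a solution through the given point. Its speed is at most $\delta$, so it extends to $\zeta=0$ without leaving the ball. Since $\Phi$ is constant along it, (ii) follows. □

## 4 A Finite Family of Test Problems

In this section, we construct linear programs without reference to a kernel. Fix $K\ge2$ and integers $m\ge1$ and $n\ge2m+7$ such that

$$N:=\Big\lfloor\frac{2^m}{128\,n^4}\Big\rfloor-2\ \ge\ 1. \tag{6}$$

We use (2) with $q=n-1$ and $d=3m+4$. Set

$$\lambda_j=2^{m+1-j},\quad T_0=5r+\lceil\log K\rceil,\quad J=8n^2,\quad W=4JT_0\lambda_0,\quad M=4nW,$$

and let $T\in\{T_0,2T_0,\dots,JT_0\}$.

The following recursion is adapted from [5]. In the variables $\xi=(v_0,u_0,u_1,\dots,u_m)$, define the linear forms

$$v_j=2^{-T\lambda_j}(u_{j-1}+v_{j-1})\quad(1\le j\le m),\qquad w=u_m+v_m.$$

Let $\mathcal K$ be the cone on which the following $2m+3$ forms are nonnegative:

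$$u_{j-1}-u_j,\quad v_{j-1}-u_j\quad(1\le j\le m),\qquad u_m,\qquad v_m,\qquad 2^{T\lambda_0}v_0-u_0. \tag{7}$$

All $u_j$ and $v_j$ are nonnegative on $\mathcal K$, and $v_0>0$ on $\mathcal K\setminus\{0\}$.

To describe their orders of magnitude, put $U_0(s)=s$ and $V_0(s)=0$ for $|s|\le\lambda_0$, and define

$$U_j=\min(U_{j-1},V_{j-1}),\qquad V_j=\max(U_{j-1},V_{j-1})-\lambda_j,\qquad Y=\max(U_m,V_m).$$

These functions are nondecreasing and 1-Lipschitz, with values in $[-\lambda_0,\lambda_0]$. Since $U_j-V_j=\lambda_j-|U_{j-1}-V_{j-1}|$, induction gives

$$U_j(s)-V_j(s)=\operatorname{dist}(s+\lambda_0,\,4\lambda_j\mathbb Z)-\lambda_j.$$

Let $s_k=-\lambda_0+4k+1$ for $0\le k<2^m$. Then

$$(U_m-V_m)(s_k)=(-1)^{k+1},\qquad Y(s_k+1)=Y(s_k). \tag{8}$$

For the second equality, note that $U_m=V_m$ at $s_k+1$. On $[s_k,s_k+1]$, the smaller function must therefore gain one unit while the larger stays constant.

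Assign to the forms in (7) the exponents $U_{j-1},V_{j-1},U_m,V_m,\lambda_0$, respectively. Assign the exponent $0$ to $v_0$ and $Y$ to $w$. Write $\pi_\ell(s)$ for the exponent of a form $\ell$.

**Lemma 4.1** *Let $\ell$ be $v_0$, $w$ or one of the forms* (7).

(i) *If $\xi\in\mathcal K$, $v_0=1$ and $u_0\le2^{\mu+Ts}$, where $\mu\ge0$ and $|s|\le\lambda_0$, then $\ell(\xi)\le2^{\mu+m+1+T\pi_\ell(s)}$.*

(ii) *The point $\bar\xi^k$ given by $v_0=1$, $u_0=2^{Ts_k}$ and $u_j=\frac12\min(u_{j-1},v_{j-1})$ satisfies $\ell(\bar\xi^k)\ge2^{-m+T\pi_\ell(s_k)}$.*

*Proof* In (i), induction gives $u_j\le2^{\mu+j+TU_j(s)}$ and $v_j\le2^{\mu+j+TV_j(s)}$. Each difference in (7) is at most its first term.

In (ii), induction gives $u_j\ge2^{-j+TU_j(s_k)}$ and $v_j\ge2^{-j+TV_j(s_k)}$. Each difference in (7) is at least half its first term. □

We now distribute the forms among the coordinates. Given distinct $h,y\in\{0,\dots,q\}$, define $\ell_0,\dots,\ell_q$ as follows.

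- Put $\ell_y=w$.
- Place the forms (7), in a fixed order, at the first $2m+3$ indices of $\{1,\dots,q-1\}\setminus\{h,y\}$.
- Place $v_0$ at all remaining indices.

Thus $\ell_h=v_0$, and each of $\ell_0,\ell_q$ is either $v_0$ or $w$. Put $\pi^k=(\pi_{\ell_i}(s_k))_{i=0}^q\in\mathbb Z^n$.

For $c$ in the lattice cube

$$\Omega=2Me_0+\{1-W,\dots,M+W\}^n,$$

let $R$ be the set of $x\in\mathbb R^q$ such that, for some $\xi\in\mathcal K$,

$$x_i=2^{c_i}\ell_i(\xi),\qquad i=0,\dots,q.$$

Recall that $x_0=1$. The point $\xi$ is an affine function of $x\in R$, and $\ell_0$ is constant on $R$.

Lemma 4.1(i) with $s=\lambda_0$, together with $w\ge2^{-T\lambda_0}v_0$, gives $\ell_i/\ell_0\le2^W$ and $w/\ell_0\ge2^{-W}$. Since $c_i-c_0\le2W-M$ for $i\ge1$,

$$R\subset[0,\,2^{3W-M}]^q. \tag{9}$$

Define on $R$ the functions

$$\gamma=u_0/\ell_0,\qquad \zeta=2^{-W-1}(u_m-v_m)/\ell_0.$$

Both are linear in $x_1,\dots,x_{q-1}$, and $|\zeta|\le1/2$. Finally, take a map $\iota$ from Lemma 3.3 with $D=2^{5M+2}$, and put

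$$P=\{\iota(x,\zeta(x)):\ x\in R\}\subset[0,1)^n.$$

This is a polytope in standard form, because its first $n-2$ coordinates include positive multiples of all the forms (7). We regard $\gamma$, $u_m$ and $v_m$ as linear functions on $\mathbb R^n$. The last two are positive multiples of coordinates.

A choice of $(h,y,c,T,\iota)$, with its polytope $P$ and objective $\gamma$, is a *test problem*. There are finitely many of them. The coefficients in their parametrizations have $O(M)$ bits. By Gaussian elimination, each has a standard-form description of bit size $2^m(n+\log K)^{O(1)}$.

Let $\bar x^k$ be the positive point of $P$ corresponding to the ray through $\bar\xi^k$. Put

$$\gamma_k=\gamma(\bar x^k),\qquad Q_k=P\cap\{\gamma=\gamma_k\},$$

and define the open sets

$$\mathcal U^k=\iota\big(\mathcal U_{d-1}(c+T\pi^k)\times(-1,1)\big),\qquad \mathcal V^k=\iota\big(\mathcal V_{d-1}(c+T\pi^k)\times(-1,1)\big).$$

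For odd $k$, a point of $Q_k$ is *correct* if $u_m>Kv_m$. For even $k$, it is correct if $v_m>Ku_m$.

**Lemma 4.2** *Every test problem has the following properties.*

(i) *The numbers $\gamma_k$ increase strictly with $k$, and $\bar x^k\in\mathcal U^k$.*

(ii) *If $x\in Q_k$ is not correct, then the segment $[x,\bar x^k]$ meets $\mathcal V^k$.*

(iii) *All vectors from a correct point of an even slice to a correct point of an odd slice make an angle at most $1/(100K)$ with one fixed direction.*

*Proof* Rescale each $\xi$ so that $v_0=1$. The relative coordinates at $c+T\pi^k$ are then $\rho_i=2^{-T\pi^k_i}\ell_i$. We claim that

$$u_0\le2^{2m+1+Ts_k}\qquad\text{on }Q_k. \tag{10}$$

If $\ell_0=v_0$, then $u_0=\gamma_k=2^{Ts_k}$ on $Q_k$. Both (10) and the monotonicity of $\gamma_k$ are clear.

If $\ell_0=w$, Lemma 4.1 gives

$$2^{-m-1}\le\gamma_k\,2^{-T(s_k-Y(s_k))}\le2^m.$$

By (8), $s_k-Y(s_k)$ increases by at least one with $k$. As $T>2m+1$, the $\gamma_k$ increase. For a point of $Q_k$, let $\mu\ge0$ be the least number with $u_0\le2^{\mu+T(s_k+1)}$. Lemma 4.1(i) and (8) yield

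$$u_0=\gamma_kw\le2^{\mu+2m+1+Ts_k}<2^{\mu+T(s_k+1)}.$$

Hence $\mu=0$, which proves (10).

It follows from Lemma 4.1 that $\rho_i\le2^{d-2}$ on $Q_k$ and $\rho_i(\bar x^k)\ge2^{-m}$. This completes (i).

If $x$ is not correct, then $w$ is at most $K+1$ times that one of $u_m,v_m$ whose exponent is $Y(s_k)-1$. Thus

$$\rho_y(x)\le(K+1)2^{d-T}\le\kappa.$$

Since $\rho$ is linear-fractional, some $x'\in[x,\bar x^k]$ satisfies $\rho(x')=(1-\kappa)\rho(x)+\kappa\rho(\bar x^k)$. Its relative coordinates lie between $\kappa2^{-m}$ and $2^{d-2}$, and $\rho_y(x')<\kappa2^{d-1}$. Therefore $x'\in\mathcal V^k$, proving (ii).

At a correct point, $|u_m-v_m|\ge w/3$, so $(-1)^{k+1}\zeta\ge2^{-2W-3}$. By (9) and Lemma 3.3(i), the angle between a vector in (iii) and the image of the $\zeta$-axis has tangent at most

$$\sqrt{2n}\;2^{5W+2-M}\le 1/(100K).\qquad\square$$

An index $k$ of a test problem is *good* for $\psi\in\mathcal C_n$ if $\mathcal U^k,\mathcal V^k\subset(0,1)^n$ and

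$$\psi(\bar x)<\psi(x')\qquad\text{for all }\bar x\in\mathcal U^k,\ x'\in\mathcal V^k.$$

To obtain many good indices, we combine Sect. 3 with the Cauchy–Schwarz argument familiar from recurrence theorems.

**Proposition 4.1** *For every $\psi\in\mathcal C_n$, there is a test problem with the following property. For every real $\gamma^\circ$, there is an increasing sequence of $N+1$ good indices of alternating parity whose values $\gamma_k$ all lie strictly on one side of $\gamma^\circ$.*

*Proof* Choose $\iota$ by Lemma 3.3(ii), and apply Lemmas 3.1 and 3.2 to $\psi_0=\psi(\iota(\cdot,0))\in\mathcal C_q$. Every point $a$ of

$$\Omega_0=2Me_0+\{1,\dots,M\}^n$$

is admissible, with $x(B(a))\subset(2^{-4M},1)^q$.

At most $2M^{n-1}$ lattice lines with direction $e_i-e_j$ meet $\Omega_0$. By Lemma 3.1, the number of $a\in\Omega_0$ with $|H(a)|>1$ is at most $5rn^2M^{n-1}\le M^n/2$. By Lemma 3.2, some fixed pair $(h,y)$ therefore satisfies (4), for $\psi_0$, on a set $A\subset\Omega_0+o_{hy}$ of at least $M^n/(2n^2)$ centers. Since $|\Omega|=(M+2W)^n\le2M^n$,

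$$|A|\ge2|\Omega|/J.$$

For this $h$, $y$ and $\iota$, we claim that $k$ is good whenever $c+T\pi^k\in A$. At such a center, the sets $\mathcal U_d$ and $\mathcal V_d$ lie in $(2^{-4M},1)^q$. A displacement of length at most $\delta=2^{-5M}$ thus changes each $\rho_i$ by a factor less than 2. The closed $\delta$-balls about points of $\mathcal U_{d-1}$ and $\mathcal V_{d-1}$ consequently lie in $\mathcal U_d$ and $\mathcal V_d$, respectively. The claim follows from Lemma 3.3(ii) and (4).

Fix $k<2^m-1$ and put $\Delta=\pi^{k+1}-\pi^k$. The sets $A_j=A-jT_0\Delta$, for $1\le j\le J$, lie in $\Omega$. By the Cauchy–Schwarz inequality,

$$\sum_{j,j'}|A_j\cap A_{j'}|\ge\frac{J^2|A|^2}{|\Omega|}\ge2J|A|.$$

The diagonal terms contribute $J|A|$, and each value of $|j-j'|$ occurs at most $2J$ times. Hence

$$\sum_{j=1}^J|A\cap(A-jT_0\Delta)|\ge\frac{|A|}2\ge\frac{|\Omega|}J.$$

Also $A-T\pi^k\subset\Omega$ for each permitted $T$. So both $k$ and $k+1$ are good for at least a fraction $J^{-2}$ of the $J|\Omega|$ pairs $(c,T)$.

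Summing over $k$, we find one pair $(c,T)$ with at least

$$(2^m-1)/J^2\ge2N+2$$

good pairs $(k,k+1)$. At most two of the intervals $[\gamma_k,\gamma_{k+1}]$ contain $\gamma^\circ$. Thus at least $N$ intervals with good endpoints lie strictly on one side of $\gamma^\circ$. Their endpoints contain the required sequence. □

## 5 Central Paths with Exponential Curvature

We can now prove the first main result. Taking $m=\lfloor(n-7)/2\rfloor$ in (6) gives $N\ge2^{n/2-11}n^{-4}-3$.

**Theorem 5.1** *Let $K\ge2$, $n\ge2m+7$ and $N\ge1$ be as in* (6). *There is a finite family of problems* (P) *of order $n$, satisfying* A1, *with diagonal feasible matrices and bit size $2^m(n+\log K)^{O(1)}$, having the following property. For every kernel $\varphi$ on $S^n_{++}$, the central path of some member makes $N$ swings of amplitude $K$ and has total curvature at least $3(N-1)$.*

*The same holds for linear programs and arbitrary kernels on $\mathbb R^n_{++}$.*

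*Proof* Take the test polytopes, embedded as diagonal matrices, with the objectives $\gamma$ and $-\gamma$. Put $\psi(x)=\varphi(\operatorname{Diag}x)$ and choose a test problem by Proposition 4.1. Let $\gamma^\circ$ be the value of $\gamma$ at the minimizer of $\psi$ on $P$.

By Lemma 2.1, the central path for one of the two objectives passes, in order, through $N+1$ good slices of alternating parity. On each such slice $Q_k$, the central point $x$ minimizes $\psi$. Convexity gives $\psi(x')\le\psi(\bar x^k)$ for every $x'\in[x,\bar x^k]$. Since $k$ is good, this segment misses $\mathcal V^k$. By Lemma 4.2(ii), the point $x$ is correct.

The ratio $u_m/v_m$ therefore exhibits $N$ swings. By Lemma 4.2(iii), the polygon through these central points has $N-1$ turning angles, each at least $\pi-1/50>3$. □

**Corollary 5.1** *Choose one kernel in each dimension, a factor $\omega\ge1$ and a degree $p\ge1$. For all large $n$, there is a problem satisfying* A1, *of bit size $L\le2^{n/2}n^{O(1)}$, such that tracking a finite initial part of its central path within the factor $\omega$ requires $\Omega(2^{n/2}/(pn^4))$ polynomial arcs of degree at most $p$. In particular, no bound $n^{O(1)}L^{1-\varepsilon}$ on the number of arcs holds with $0<\varepsilon\le1$.*

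*Proof* Apply Theorem 5.1 with $K=2\omega^2$ and the largest admissible $m$, and then Lemma 2.2. □

The logarithmic barrier solves linear programs in $O(\sqrt n\,L)$ iterations [13]. For methods that track the central path of a fixed kernel in the above sense, the exponent of $L$ in this bound cannot be lowered.

## 6 Generalized Proximal-Point Methods and Cauchy Trajectories

We now prescribe the starting point $X_0\succ0$. The Bregman distance

$$D_\varphi(X,X_0)=\varphi(X)-\varphi(X_0)-\langle\nabla\varphi(X_0),X-X_0\rangle$$

is again a kernel. If $X_0$ is feasible, its central path starts at $X_0$, and we call this path the *trajectory from $X_0$*. Under the hypotheses of [2, Theorems 4.1 and 5.1], it contains every generalized proximal-point sequence from $X_0$, and it is the Cauchy trajectory from $X_0$ for the metric $\nabla^2\varphi$.

The test problems are badly scaled, so one might try to avoid Theorem 5.1 by adapting the kernel to a well-centered starting point. The next theorem shows that this does not remove the exponential bounds.

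**Theorem 6.1** *Let $K\ge2$, $n\ge2m+7$ and $N\ge1$ be as in* (6). *Let $\varphi$ be a kernel on $S^{n+2}_{++}$, and let $X_0\in S^{n+2}_{++}$. Consider the problems satisfying* A1 *whose feasible set is a polytope on which $X_0$ maximizes the determinant. Among them:*

(i) *there is one whose trajectory from $X_0$ makes $N$ swings of amplitude $K$;*

(ii) *there is one whose trajectory from $X_0$ has total curvature at least $3(N-1)$.*

*Proof* We restrict attention to the matrices

$$X_0^{1/2}\operatorname{Diag}\Big(x,\ \varepsilon,\ n+2-\varepsilon-\sum_{i=1}^nx_i\Big)X_0^{1/2},\qquad (x,\varepsilon)\in\mathbb R^n\times\mathbb R. \tag{11}$$

They satisfy $\langle X_0^{-1},X\rangle=n+2$. Hence $X_0$, which corresponds to $(\mathbf 1,1)$, maximizes the determinant among the positive semidefinite ones.

Increase $K$, if necessary, so that it exceeds the condition number of the linear part of (11). We use the test problems with amplitude $K^3$.

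For $0<\varepsilon<1$, let $\psi_\varepsilon(x)$ be the value of $D_\varphi(\cdot,X_0)$ at (11). Its restriction to $(0,1)^n$ belongs to $\mathcal C_n$. There are finitely many test problems and finitely many sets of indices. Proposition 4.1 therefore gives the same test problem and the same set $\mathcal G$ of good indices for all members of some sequence $\varepsilon_\nu\downarrow0$.

Write its polytope as $P=\{x\ge0:Bx=b\}$. Let $\hat P$ consist of the pairs $(x,\varepsilon)$ for which (11) is positive semidefinite and

$$B(x-\varepsilon\mathbf 1)=(1-\varepsilon)b.$$

Put

$$g(x,\varepsilon)=\gamma(x-\varepsilon\mathbf 1),\qquad \hat Q_k=\hat P\cap\{g=(1-\varepsilon)\gamma_k\}.$$

These polytopes contain $(\mathbf 1,1)$. Their faces $\varepsilon=0$ are $P$ and $Q_k$, respectively.

Let $x^k(\varepsilon)$ minimize $\psi_\varepsilon$ on the section of $\hat Q_k$ at height $\varepsilon$. By Lemma 2.1, the points $(x^k(\varepsilon),\varepsilon)$ form the trajectory from $X_0$ for minimizing $\varepsilon$ on $\hat Q_k$.

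*Claim 1. For $k\in\mathcal G$, every cluster point $x$ of $x^k(\varepsilon_\nu)$ is a correct point of $Q_k$.*

Certainly $x\in Q_k$. If it is not correct, then Lemma 4.2(ii) gives $\alpha\in[0,1]$ with $(1-\alpha)x+\alpha\bar x^k\in\mathcal V^k$. The point

$$\bar x_\nu=(1-\varepsilon_\nu)\bar x^k+\varepsilon_\nu\mathbf 1$$

is strictly feasible in the same section as $x^k(\varepsilon_\nu)$. For infinitely many $\nu$, we have $\bar x_\nu\in\mathcal U^k$ and

$$x_\nu'=(1-\alpha)x^k(\varepsilon_\nu)+\alpha\bar x_\nu\in\mathcal V^k.$$

Convexity and minimality give $\psi_{\varepsilon_\nu}(x'_\nu)\le\psi_{\varepsilon_\nu}(\bar x_\nu)$. This contradicts the goodness of $k$.

*Claim 2. For every $\bar\varepsilon\in(0,1)$, some trajectory from $X_0$ in $\hat P$ passes successively through $N+1$ points $(x^k(\varepsilon),\varepsilon)$, with heights below $\bar\varepsilon$ and with indices $k\in\mathcal G$ of alternating parity.*

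On the trajectory for the objective $\varepsilon$, choose a time $t_1$ at which $\varepsilon<\bar\varepsilon/2$. Let $\gamma^\circ$ be the value of $\Gamma=g/(1-\varepsilon)$ at that time. Proposition 4.1 gives $N+1$ alternating indices in $\mathcal G$ with values on one side of $\gamma^\circ$. Suppose that they lie below it; in the other case, reverse the sign of $\tau$ in what follows.

Consider the objective $\varepsilon+\tau g$ with small $\tau>0$. By continuity, at time $t_1$ its trajectory still has $\varepsilon<\bar\varepsilon/2$, and $\Gamma$ still exceeds the chosen values $\gamma_k$. The objective is nonincreasing and $g$ is bounded on $\hat P$. Hence, for small $\tau$, we have $\varepsilon<\bar\varepsilon$ at all later times.

Since $\hat P$ is a polytope, for small $\tau$ all minimizers of this objective have $\varepsilon=0$. Thus $\Gamma$ tends to $\min_P\gamma$. This is smaller than every $\gamma_k$, because $\gamma$ is nonconstant and $\bar x^k$ is positive. So $\Gamma$ takes the chosen values in order. When $\Gamma=\gamma_k$, the central point minimizes the kernel among points with the same $\varepsilon$ and $g$, and hence equals $(x^k(\varepsilon),\varepsilon)$. This proves the claim.

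To prove (i), let $k\in\mathcal G$ be odd. By Claim 1, $u_m/v_m>K^3$ at $x^k(\varepsilon)$ for arbitrarily small $\varepsilon$. If this ratio is also less than $K$ for arbitrarily small $\varepsilon$, then the ratio $u_m/(K^2v_m)$ exhibits infinitely many swings of amplitude $K$ on the trajectory in $\hat Q_k$, and we are done. The same reasoning applies to $v_m/u_m$ for even $k$.

Otherwise, there is $\bar\varepsilon$ such that, for all $k\in\mathcal G$ and $\varepsilon<\bar\varepsilon$, the ratio $u_m/v_m$ at $x^k(\varepsilon)$ is at least $K$ for odd $k$ and at most $1/K$ for even $k$. Claim 2 then gives $N$ swings.

To prove (ii), suppose first that some $x^k(\varepsilon)$, with $k\in\mathcal G$, has two distinct cluster points as $\varepsilon\downarrow0$. Inscribed polygons that alternate between small neighborhoods of these points show that the trajectory in $\hat Q_k$ has infinite total curvature.

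Otherwise all these curves converge, and their limits are correct by Claim 1. By Lemma 4.2(iii), the vectors from even limits to odd limits make an angle at most $1/(100K^3)$ with a fixed direction. The map (11) multiplies the sine of such an angle by at most $K$. For sufficiently small $\bar\varepsilon$, the polygon given by Claim 2 therefore has $N-1$ turning angles greater than 3. □

## 7 Final Remarks

Exponential curvature and exponential path-following complexity occur for every Legendre kernel fixed before the constraints. This includes the four examples of [2], all power barriers, and kernels chosen separately in each dimension.

The examples of Theorem 5.1 have exponential bit size, so they are consistent with polynomial-time solvability. Theorem 6.1 gives no bound on the bit size, because the perturbation $\tau$ depends on the kernel. The bounds on the number of arcs apply only to methods that track the path within a multiplicative factor.

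Our arguments do not cover kernels that depend on the constraints. They also do not cover Riemannian metrics that are not Hessian, since the closed walk in Lemma 3.2 requires a potential function.
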